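# A SHORT CONVERGENCE PROOF FOR THE CONTINUOUS PROJECTIVE SUMT METHOD

Claude

*Autonomous unpublished manuscript*

## Abstract

McCormick's convergence theorem for the continuous Projective SUMT method is deduced from the inverse function theorem and one inequality. The objective is assumed linear and bounded below on the feasible region, the constraint functions concave and twice continuously differentiable, and the Hessian of the logarithmic barrier positive definite. From any strictly feasible point there is then a unique trajectory. It is strictly feasible for all time, and each of its accumulation points is a global solution. It is bounded whenever a solution exists. Neither compactness of the solution set nor independence of the binding gradients is needed. The original statement presupposes that the trajectory has a limit. This is verified when the solution is unique and for solvable linear programs, and an example shows that it can fail in general.

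## 1. Integration of the Projective SUMT Equation

The problem under study is to minimize $c^Tx$ over

$$R=\{x\in E^n \mid g_i(x)\ge 0,\ i=1,\dots,m\}.$$

Write $R^0$ for the set on which all the $g_i$ are positive. On $R^0$ the Hessian of the barrier $-\sum_i\ln g_i$ is

$$V(x)=-\sum_{i=1}^m\frac{\nabla^2g_i(x)}{g_i(x)}+\sum_{i=1}^m\frac{\nabla g_i(x)\nabla g_i(x)^T}{g_i(x)^2}.$$

The continuous Projective SUMT method [McCormick 1986, 1989] follows the curve in $R^0$ determined by

$$dx/dt=-V(x)^{-1}c,\qquad x(0)=x_0\in R^0. \tag{1.1}$$

The main result of [McCormick 1986, Theorems 1 and 2], under assumptions reviewed in Section 2, is that no constraint vanishes at a finite time and that the limit $\bar x$ of $x(t)$ is a global solution.

Equation (1.1) has a well-known first integral (see [Bayer and Lagarias 1989] for linear programs, and [Fiacco 1990] and [Iusem, et al. 1999] for the nonlinear case). Put

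$$p(x)=\sum_{i=1}^m\frac{\nabla g_i(x)}{g_i(x)},\qquad p_0=p(x_0).$$

The Jacobian of $p$ is $-V$. So (1.1) says that $p(x(t))$ has derivative $c$, and

$$p(x(t))=p_0+tc. \tag{1.2}$$

The contribution of this note is an estimate, (2.3) below, which follows from (1.2) and has three terms. The first keeps the trajectory from escaping to infinity, the second keeps it off the boundary, and the third drives the objective to its infimum. Section 5 compares this with earlier proofs.

### Example

Minimize $\eta$ subject to $\eta\ge0$ and $\xi-\eta\ge0$, starting at $(\xi,\eta)=(2,1)$. Equation (1.2) reads

$$\frac1{\xi-\eta}=1,\qquad \frac1\eta-\frac1{\xi-\eta}=t.$$

Hence $\eta=1/(1+t)$ and $\xi=1+\eta$. Although the solutions fill a half-line, the trajectory tends to the finite solution $(1,0)$.

## 2. Convergence to the Set of Global Solutions

Four assumptions are in force in this section. They are numbered as in [McCormick 1986].

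**Assumption 1.** The set $R^0$ is nonempty.

**Assumption 2.** Each $g_i$ is a concave function of class $C^2$ on $E^n$.

Consequently $R$ is closed, and $R^0$ is open and convex.

**Assumption 3.** The value $v^*=\inf\{c^Tx\mid x\in R\}$ is finite.

This is weaker than McCormick's third assumption, in which the infimum is attained on a compact set.

**Assumption 4.** The matrix $V$ is positive definite throughout $R^0$.

His fifth assumption, linear independence of the binding gradients, is omitted. He remarks that it is unnecessary, although his proof uses it.

The only theorem quoted is the inverse function theorem, in the following form. *A one-to-one $C^1$ map of an open subset of $E^n$ into $E^n$, whose Jacobian is everywhere nonsingular, has an open range and a $C^1$ inverse.*

**Lemma 1.** The set $Q=p(R^0)$ is open, and $p$ has a $C^1$ inverse $Q\to R^0$.

*Proof:* Let $x$ and $x+d$ be distinct points of $R^0$. For $0\le s\le1$ the function $d^Tp(x+sd)$ has derivative $-d^TV(x+sd)d<0$, so $p(x)\ne p(x+d)$. The Jacobian $-V$ is nonsingular, and the inverse function theorem applies. ∎

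Let $[0,\tau)$, where $0<\tau\le\infty$, be the largest interval starting at $0$ on which $p_0+tc$ lies in the open set $Q$. On this interval

$$x(t)=p^{-1}(p_0+tc)$$

solves (1.1), by the chain rule. By (1.2) it is the only solution.

From here on $\|x\|$ is the largest absolute value of a component of $x$.

**Lemma 2.** There are $\delta>0$ and, for each $y\in R$, a number $M(y)$, both independent of $t$, for which (2.3) below holds on $[0,\tau)$.

*Proof:* Let $x\in R^0$ and $y\in R$. Concavity gives $g_i(y)\le g_i(x)+\nabla g_i(x)^T(y-x)$. Dividing by $g_i(x)$ and summing,

$$0\le\sum_{i=1}^m\frac{g_i(y)}{g_i(x)}\le m+p(x)^T(y-x). \tag{2.1}$$

In particular, for every $q\in Q$ the linear function $q^Ty$ is bounded below on $R$. Since $Q$ is open, for some $\delta>0$ it contains the $2n$ vectors $p_0\pm\delta e_j$, where the $e_j$ are the unit coordinate vectors. If $-K$ is a common lower bound for the corresponding $2n$ functions, then

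$$p_0^Ty\ge\delta\|y\|-K\qquad\text{for all }y\in R. \tag{2.2}$$

Now put $x=x(t)$ in (2.1), replace $p(x(t))$ by $p_0+tc$, and apply (2.2) to $p_0^Tx(t)$. With $M(y)=m+K+p_0^Ty$, the result is

$$\boxed{\ \delta\|x(t)\|+\sum_{i=1}^m\frac{g_i(y)}{g_i(x(t))}+t\,c^T(x(t)-y)\le M(y).\ } \tag{2.3}$$

∎

The two theorems follow by choosing $y$.

**Theorem 1.** Under Assumptions 1–4, $\tau=\infty$. That is, (1.1) has a unique solution for all $t\ge0$, and along it every $g_i$ is positive.

*Proof:* Suppose $\tau$ is finite, and put $L=M(x_0)+\tau(c^Tx_0-v^*)$. For $y=x_0$, the first two terms of (2.3) add up to at most $L$. Thus $L>0$, and $x(t)$ stays in

$$C=\{x\mid \|x\|\le L/\delta,\ \ g_i(x)\ge g_i(x_0)/L\ \text{ for all } i\},$$

a compact subset of $R^0$. The compact set $p(C)\subset Q$ contains $p_0+tc$ for all $t\in[0,\tau)$, hence also for $t=\tau$. This contradicts the definition of $\tau$. ∎

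**Theorem 2.** Under Assumptions 1–4 the following hold as $t\to\infty$.

(a) The value $c^Tx(t)$ tends to $v^*$, and every accumulation point of $x(t)$ is a global solution. In particular, if $x(t)$ has a limit $\bar x$, then $\bar x$ is a global solution.

(b) If a global solution $x^*$ exists, then $x(t)$ is bounded, $c^Tx(t)-v^*\le M(x^*)/t$, and the distance from $x(t)$ to the solution set tends to zero. If $x^*$ is the only solution, then $x(t)\to x^*$.

*Proof:* By (2.3), $v^*\le c^Tx(t)\le c^Ty+M(y)/t$ for all $y\in R$ and $t>0$. Since $R$ is closed, this proves (a). For $y=x^*$ all three terms of (2.3) are nonnegative, so each is at most $M(x^*)$. This gives the first two claims of (b). The others follow from (a), because a bounded curve approaches the set of its accumulation points. ∎

This completes the proof of McCormick's theorem. His argument also produces Karush-Kuhn-Tucker multipliers, and (2.3) supplies these as well.

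**Corollary 1.** The numbers $u_i(t)=1/[t\,g_i(x(t))]$ are bounded for $t\ge1$. Every accumulation point $(\bar x,\bar u)$ of $(x(t),u(t))$ as $t\to\infty$ satisfies

$$c=\sum_{i=1}^m\bar u_i\nabla g_i(\bar x),\qquad \bar u_i\ge0,\qquad \bar u_i\,g_i(\bar x)=0.$$

*Proof:* Taking $y=x_0$ in (2.3) and dividing by $t$ gives

$$\sum_i u_i(t)g_i(x_0)\le M(x_0)/t+c^Tx_0-v^*,$$

which bounds the positive numbers $u_i(t)$. Now pass to the limit in $u_i(t)g_i(x(t))=1/t$ and in (1.2), written as $\sum_iu_i(t)\nabla g_i(x(t))=c+p_0/t$. ∎

## 3. Problems with Linear Constraints

Suppose the equations $Ax=b$ are added to the problem and that $x_0\in R^0$ satisfies them. Let the columns of $B$ be a basis of the null space of $A$. McCormick's equation for this case is

$$dx/dt=-B[B^TV(x)B]^{-1}B^Tc.$$

Its solutions from $x_0$ have the form $x=x_0+Bz$. In the variable $z$ it is exactly (1.1) for the cost vector $B^Tc$ and the constraints $g_i(x_0+Bz)\ge0$, whose barrier Hessian is $B^TVB$. All of Section 2 therefore carries over, provided that Assumption 2 holds, the objective is bounded below on the feasible set, and $B^TVB$ is positive definite at the points of $R^0$ satisfying $Ax=b$.

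### Linear Programming

For linear programs the trajectory is known to have a limit [Adler and Monteiro 1991]. This too can be read from (2.3).

**Corollary 2.** Suppose Assumptions 1–4 hold, every $g_i$ is affine, and a global solution exists. Then $x(t)$ converges to a global solution.

*Proof:* By Theorem 2 it is enough to show that any two accumulation points $y,z$ coincide. Both are solutions, so (2.3) gives $g_i(y)\le M(y)g_i(x(t))$. Hence $g_i(y)\le M(y)g_i(z)$, and likewise with $y,z$ exchanged. Thus $g_i(y)$ and $g_i(z)$ are positive for the same set $I$ of indices. Since the $g_i$ are affine and $c^Ty=c^Tz$,

$$\sum_{i\in I}\frac{g_i(y)-g_i(z)}{g_i(x(t))}=p(x(t))^T(y-z)=p_0^T(y-z).$$

Take limits along sequences on which $x(t)\to z$ and $x(t)\to y$, and subtract:

$$\sum_{i\in I}\frac{[g_i(y)-g_i(z)]^2}{g_i(y)g_i(z)}=0.$$

So $g_i(y)=g_i(z)$ for every $i$. Then $V(x_0)(y-z)=0$, and $y=z$. ∎

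## 4. A Trajectory Without a Limit

In [McCormick 1986] the point $\bar x$ is introduced as the limit of $x(t)$, without a proof that the limit exists. The example below satisfies all five assumptions of that report and has no limit. So Theorem 2 cannot be strengthened to assert convergence to a single point. For ordinary barrier trajectories this behavior is known [Sandblom 1974; Gilbert, et al. 2005]; see also [Bolte and Pauwels 2020].

**A convex function.** Write $x=(\xi,\eta)$ and $\rho^2=\xi^2+\eta^2$. Let

$$h=\eta^3(\xi-\sin\ln\eta)^2\quad(\eta>0),\qquad h=0\quad(\eta\le0).$$

For $\eta>0$, a partial derivative of $h$ involving $j$ differentiations in $\eta$ equals $\eta^{3-j}$ times a polynomial in $\xi$, $\sin\ln\eta$ and $\cos\ln\eta$. Hence $h$ is $C^2$ on $E^2$, and there is a constant $a$ such that

$$h_{\xi\xi}=2\eta^3,\qquad |h_{\xi\eta}|\le a\eta^2,\qquad |h_{\eta\eta}|\le a\eta\qquad(\rho\le3,\ \eta>0).$$

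On this half-disk the Hessian of $H=\alpha\eta^2+h$ has determinant at least $\eta^3(4\alpha-6a-3a^2)$. Fix $\alpha$ so large that this is positive. The Hessian of $H$ is then positive definite on the half-disk and positive semidefinite on the whole disk $\rho\le3$.

Choose a smooth function $\chi$ equal to $1$ for $\rho\le3$ and to $0$ for $\rho\ge4$, and set

$$F=\chi H+\beta\,[\max(0,\rho^2-4)]^3.$$

The function multiplying $\beta$ is convex and $C^2$, with positive definite Hessian for $\rho>2$. Fix $\beta>0$ so large that $\nabla^2F$ is positive definite on the compact ring $3\le\rho\le4$. Then $F$ is convex on $E^2$, and $\nabla^2F$ is positive definite wherever $\eta>0$. Also $F=H$ for $\rho\le2$, and $F\to\infty$ as $\rho\to\infty$.

**The problem.** Minimize $\eta$ subject to

$$g_1=\eta\ge0,\qquad g_2=\alpha+1-F\ge0,$$

starting from $x_0=(0,1)$, where $g_1=g_2=1$. The feasible region is compact and contains the origin, so $v^*=0$ and the solution set is nonempty and compact. On $R^0$, $V$ is the positive definite matrix $\nabla^2F/g_2$ plus semidefinite terms.

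Where $g_2=0$, convexity gives $\nabla F(x)^Tx\ge F(x)-F(0)=\alpha+1>0$. Thus $\nabla g_2\ne0$ there, and $F_\xi\ne0$ if also $\eta=0$. Since $\nabla g_1=(0,1)^T$, the binding gradients are always independent.

**The trajectory.** The first components of $c$ and $p_0$ vanish, so (1.2) gives $F_\xi(x(t))=0$. For fixed $0<\eta\le1$, $F$ is strictly convex in $\xi$, and $F_\xi$ vanishes at $\xi=\sin\ln\eta$, since $\rho<2$ there. By Theorems 1 and 2, $\eta(t)$ is positive and tends continuously to zero. Therefore

$$\xi(t)=\sin\ln\eta(t)\qquad\text{for all large }t.$$

Every point of the segment $-1\le\xi\le1$, $\eta=0$ is an accumulation point.

## 5. Discussion

The proof in [McCormick 1986] expands $V^{-1}$ by bordered matrix formulas and sorts the constraints by the rates at which they vanish. Shorter routes have long been available, and they are the proper standard of comparison.

[Fiacco 1990] identified the method as a perturbed form of classical SUMT and obtained simplified convergence results from that identification. (This description rests on the abstract of that paper.) In the present notation, (1.2) says that $x(t)$ minimizes $(p_0+tc)^Tx-\sum_i\ln g_i(x)$. A proof along these lines needs the existence and the convergence of barrier minimizers.

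[Alvarez, et al. 2004, Theorem 4.1 and Proposition 4.1] treat much more general objectives and barriers, assuming a locally Lipschitz Hessian. In McCormick's setting, their proof obtains boundedness from descent within a bounded level set. It excludes the boundary through the blow-up of the barrier gradient, continues the solution of the differential equation, and then uses a Bregman distance as a Lyapunov function.

The closest work for the rate is [De Marchi, et al. 2026, Section 4.3]. For linear objectives they use the discrete form of (1.2) to bound the objective error by a multiple of $1/t$, and no novelty is claimed here for that rate. They take the existence of the points on the trajectory as a hypothesis.

A complete proof assembled from the shortest parts of these works still has separate steps for descent, compactness of the level set, behavior at the boundary, and the objective error. It also needs an existence theorem for differential equations or for barrier minimizers. In Section 2 descent and level sets play no role, and the trajectory is given by a formula. Boundedness, strict feasibility and optimality all come from (2.3).

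The ingredients of (2.3) are classical. Inequality (2.1) underlies the duality gap bound for the logarithmic barrier [Fiacco and McCormick 1968], and retaining its sum of ratios is a familiar device in the study of limits of central paths. The passage from openness of $Q$ to (2.2) is an elementary case of the duality between interior points and bounded level sets [Rockafellar 1970, Sections 13–14]. What is offered here is their combination in one estimate.

That combination also removes a hypothesis. McCormick required a compact solution set because the method might otherwise head for a minimizer at infinity. Theorem 2(b) shows that, under Assumptions 1, 2 and 4, the existence of one solution already keeps the trajectory bounded.

## References

[1] I. Adler and R. D. C. Monteiro. "Limiting Behavior of the Affine Scaling Continuous Trajectories for Linear Programming Problems." *Mathematical Programming* 50 (1991): 29–51.

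[2] F. Alvarez, J. Bolte, and O. Brahic. "Hessian Riemannian Gradient Flows in Convex Programming." *SIAM Journal on Control and Optimization* 43 (2004): 477–501. Result numbers refer to arXiv:1811.10331.

[3] D. A. Bayer and J. C. Lagarias. "The Nonlinear Geometry of Linear Programming, II: Legendre Transform Coordinates and Central Trajectories." *Transactions of the American Mathematical Society* 314 (1989): 527–581.

[4] J. Bolte and E. Pauwels. "Curiosities and Counterexamples in Smooth Convex Optimization." arXiv:2001.07999, 2020.

[5] A. De Marchi, Y. Malitsky, and A. B. Taylor. "Mirror Descent Algorithms with Logarithmic Barriers." arXiv:2608.22834, 2026.

[6] A. V. Fiacco. "Perturbed Variations of Penalty Function Methods. Example: Projective SUMT." *Annals of Operations Research* 27 (1990). doi:10.1007/BF02055202.

[7] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* New York: Wiley, 1968.

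[8] J. C. Gilbert, C. C. Gonzaga, and E. Karas. "Examples of Ill-Behaved Central Paths in Convex Optimization." *Mathematical Programming* 103 (2005): 63–94.

[9] A. N. Iusem, B. F. Svaiter, and J. X. da Cruz Neto. "Central Paths, Generalized Proximal Point Methods, and Cauchy Trajectories in Riemannian Manifolds." *SIAM Journal on Control and Optimization* 37 (1999): 566–588.

[10] G. P. McCormick. "The Continuous Projective SUMT Method for Convex Programming." Report GWU/IMSE/Serial T-507/86, The George Washington University, June 1986.

[11] G. P. McCormick. "The Projective SUMT Method for Convex Programming." *Mathematics of Operations Research* 14 (1989): 203–223.

[12] R. T. Rockafellar. *Convex Analysis.* Princeton: Princeton University Press, 1970.

[13] C. L. Sandblom. "On the Convergence of SUMT." *Mathematical Programming* 6 (1974). doi:10.1007/BF01580251.
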